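# Arbitrarily Tight Bounds on the Mean Covariance of the Poisson-Sampled Kalman Filter at Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Continuous-Discrete Kalman Filter (CD-KF) whose sensors report at the times of independent Poisson processes. Its mean error covariance lies between two Riccati solutions: an upper bound of Al Ahdab, Leth and Tan, and a lower bound of Choe and Han. We show that each can be wrong by a factor of order $\nu$, the signal-to-noise ratio of one measurement under the prior. We then construct lower and upper bounds of every order $k$ that are smooth in the measurement rates. For an $n$-dimensional model whose coefficients follow a deterministic path, they are computed from one Riccati equation and at most $(1+n(n+1)/2)^{2k}$ linear differential equations. If the signal-to-noise ratio is at most $\nu$, with $\nu\ge1$, then order $k=O(\nu\log^2(2\nu/\varepsilon))$ gives relative error at most $\varepsilon$ in the Loewner order. This order does not depend on the dimension, the number of sensors, the rates or the horizon. A variant gives time-uniform error estimates for unstable models when the signal-to-noise ratio after filtering is small. On a finite horizon, we also obtain convergent bounds when the sensor information is bounded and depends polynomially on a random auxiliary state with affine dynamics.

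## 1. Introduction

In many applications of state-space models (SSMs), the state evolves in continuous time while measurements are isolated and costly. A robot spends energy on every reading, and a sensor in a radioactive area is damaged each time it is used. Al Ahdab et al. (2025) proposed to plan such measurements by giving each sensor a Poisson rate and optimizing the rates together with the inputs of an auxiliary system. The quantity to be controlled is the mean covariance $\bar\Sigma$ of the CD-KF, which satisfies no closed equation. Their main result bounds it from above by the solution $\hat\Sigma$ of a modified Riccati equation. Choe and Han (2026) added a lower bound, denoted here by $P_1$.

To our knowledge, $P_1\preceq\bar\Sigma\preceq\hat\Sigma$ is the best available enclosure for this model. Its width is fixed by the problem and cannot be reduced by further computation. This matters for planning: with accurate sensors, the schedule that minimizes $\operatorname{tr}\hat\Sigma$ can be worse than another admissible schedule by an arbitrarily large factor.

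In this paper, we replace this pair of bounds by a sequence of enclosures of explicit width. Our contributions are the following.

1. For deterministic coefficient paths, we derive bounds $L_k\preceq\bar\Sigma\preceq U_k$ from finitely many ordinary differential equations (ODEs), with $U_k-L_k\preceq\varepsilon_k\bar\Sigma$. The number $\varepsilon_k$ depends only on $k$ and a bound $\nu$ on the signal-to-noise ratio, and it tends to zero for every $\nu$. A second version, available at finitely many orders, uses the signal-to-noise ratio after filtering (Propositions 6.1 and 6.2).
2. We obtain convergent finite-horizon bounds when the sensor information is bounded and polynomial in a random auxiliary state with affine dynamics. These bounds concern the mean covariance of the coupled system itself (Proposition 6.3).
3. For deterministic coefficient paths, we show that a global minimizer of a weighted trace cost built from $U_k$ is within a factor $1+\varepsilon_k$ of the best Poisson schedule. With $\hat\Sigma$, the factor can be of order $\nu$ (Propositions 7.1 and 8.1).

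## 2. Related Works

**Kalman Filtering with Random Measurements:** Modified Riccati bounds appear in Sinopoli et al. (2004) for packet losses, in Gupta et al. (2006) for random sensor selection, and in Tanwani and Yufereva (2020) for Poisson sampling. The results closest to ours are Proposition 6.1 of Al Ahdab et al. (2025) and Theorem 2 of Choe and Han (2026). Both discard a Jensen gap without estimating it. In discrete time, Rohr et al. (2011) bound the distribution of the covariance as tightly as computation allows. Our concern is continuous time, with bounds that solve ODEs and whose relative accuracy is uniform over schedules.

**Expansions of Random Riccati Equations:** Bishop et al. (2020) expand Riccati diffusions to all orders, with remainder estimates for sufficiently small fluctuations. We also start from Taylor coefficients, but recombine them into bounds that converge without a smallness condition. Our moment equations close by the mechanism familiar from polynomial processes (Cuchiero et al., 2012).

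**Moment Bounds for Inverse Operators:** Bounding a quadratic form of an inverse through moments and Chebyshev polynomials is classical (Golub and Meurant, 2010). Golden and Papanicolaou (1983) use spectral representations to bound effective parameters of random media. Truncation by degree gives resolvent bounds in Landim et al. (2004), and degree-dependent spectral estimates underlie mean-based preconditioning (Powell and Elman, 2009). We borrow these ideas, together with the Poisson calculus of Last and Penrose (2011). The main additional ingredient is Lemma B.1, which compares the random filter with a deterministic one. Running that filter at the reduced rates $\lambda_s/(1+(k+1)\nu)$ makes the comparison independent of the rates and the horizon.

## 3. Notation

We write $\preceq$ for the Loewner order, $\|\cdot\|$ for Hilbert space and operator norms, and ${}^*$ for the adjoint. The point mass at $\omega$ is $\delta_\omega$. The Chebyshev polynomial $\mathsf T_k$ satisfies $\mathsf T_k(\cosh x)=\cosh kx$, and $|\mathsf T_k|\le1$ on $[-1,1]$. Differential equations hold for almost every time.

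## 4. Background: The CD-KF with Poisson Measurements

The state $x\in\mathbb R^n$ follows $dx=Ax\,dt+\sigma\,dW$, where $W$ is an $m$-dimensional Wiener process and $x(0)$ is Gaussian with covariance $\Sigma_0\succ0$. Sensor $s\in\{1,\dots,S\}$ measures $C_sx$ with independent Gaussian noise of covariance $R_s\succ0$. It does so at the jumps of a Poisson process $N_s$ with deterministic rate $\lambda_s(t)$. The processes $N_s$ are independent of each other and of the Gaussian variables. Put

$$N=\sum_sN_s,\qquad J_s=C_s^\top R_s^{-1}C_s,\qquad \bar J=\sum_s\lambda_sJ_s .$$

The filter covariance solves

$$d\Sigma=(A\Sigma+\Sigma A^\top+\sigma\sigma^\top)\,dt+\sum_s\big[(I+\Sigma J_s)^{-1}\Sigma-\Sigma\big]\,dN_s, \tag{1}$$

with left limits in the jump terms. We write $\bar\Sigma(t)=\mathbb E\,\Sigma(t)$.

For deterministic coefficients, let $\hat\Sigma$ solve (1) with $dN_s$ replaced by $\lambda_s\,dt$. For $z\in[0,1]$, let

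$$\dot P_z=AP_z+P_zA^\top+\sigma\sigma^\top-zP_z\bar JP_z,\qquad P_z(0)=\Sigma_0. \tag{2}$$

Thus $P_0$ is the covariance without measurements. The results of Al Ahdab et al. (2025) and Choe and Han (2026) give

$$P_1(t)\preceq\bar\Sigma(t)\preceq\hat\Sigma(t). \tag{3}$$

## 5. The Problem Setup

Fix a horizon $T$ and bounded measurable rates. As in Al Ahdab et al. (2025), the coefficients may depend on an auxiliary state $\xi=(\xi_u,\xi_p)$. The part $\xi_u$ is determined by a deterministic input $u$. The part $\xi_p$ has a deterministic initial value and solves

$$d\xi_p=f_p(\xi,u,t)\,dt+\sum_sg_s(\xi,u,t)\,dN_s .$$

We work under one of two assumptions.

**Assumption 5.1 (Deterministic Coefficients).** The matrices $A,\sigma,J_1,\dots,J_S$ are bounded, measurable, deterministic functions on $[0,T]$.

This covers coefficients that depend on $\xi$ only through $\xi_u$. It also covers coefficients evaluated along a prescribed path $\xi^*$, which is how the bound of Al Ahdab et al. is proved and used. Their statement is phrased as a conditional expectation given $\xi(t)=\xi^*(t)$, but literal conditioning would change the law of the arrivals. For example, if $\xi_p=N$, then conditioning on $\xi_p(t)=0$ gives $P_0(t)$, which in general exceeds $\hat\Sigma(t)$.

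**Assumption 5.2 (Coupled Sensors).** The matrices $A$ and $\sigma$ are as in Assumption 5.1. The functions $f_p,g_s$ are affine in $\xi_p$, and $J_s=J_s(\xi(t^-),t)$ is a polynomial in $\xi_p$ of degree at most $d$, where $d\ge1$. The coefficients of these functions are bounded and measurable in time.

For a covariance path $P$, define the signal-to-noise ratio

$$\operatorname{snr}(P)=\sup_{t\le T}\max_s\big\|J_s^{1/2}P(t)J_s^{1/2}\big\|.$$

Under Assumption 5.1, $\operatorname{snr}(P_0)$ is finite and does not involve the rates. In stationary Gaussian process regression, it is the signal variance divided by the smallest noise variance, for every $T$.

## 6. Bounds of Arbitrary Order for the Randomized Kalman Filter

The construction has an order $k\ge1$ and parameters $z\in[0,1]$ and $0<a<b$. Under Assumption 5.2 we always take $z=0$. Set $X_0=P_z$. For $j\ge1$, define symmetric random matrices by $X_j(0)=0$ and

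$$
\begin{aligned}
dX_j={}&\Big(AX_j+X_jA^\top-z\sum_{i+l=j}X_i\bar JX_l+z\sum_{i+l=j-1}X_i\bar JX_l\Big)dt\\
&+\sum_s\sum_{r=1}^j(-1)^r\sum_{i_0+\dots+i_r=j-r}X_{i_0}J_sX_{i_1}\cdots J_sX_{i_r}\,dN_s .
\end{aligned}\tag{4}
$$

All indices $i,l,i_0,\dots,i_r$ are nonnegative. Unlike $\bar\Sigma$, the means $M_j=\mathbb E X_j$ are given exactly by a finite system.

**Proposition 6.1 (Moment Closure).** *Under Assumption 5.1, the entries of $M_1,\dots,M_{2k}$ are components of the solution of a linear ODE of dimension at most $(1+n(n+1)/2)^{2k}$. Its coefficients are affine in $\lambda$ and polynomial in $P_z$. Under Assumption 5.2, the same holds with dimension at most $(1+n_p+n(n+1)/2)^{2kd}$, where $n_p=\dim\xi_p$. In both cases the $M_j$ are smooth in any finite-dimensional linear parametrization of the rates, the other model data being fixed.*

For a polynomial $q(y)=\sum_{j=0}^{2k}q_j(1-y)^j$, write $\mathcal M[q]=\sum_jq_jM_j$. Let

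$$p(y)=\mathsf T_k\Big(\frac{b+a-2y}{b-a}\Big)\Big/\,\mathsf T_k\Big(\frac{b+a}{b-a}\Big).$$

Since $p(0)=1$, the function $(1-p^2)/y$ is a polynomial. We define

$$L_k=\mathcal M\Big[\frac{1-p^2}{y}\Big],\qquad U_k=L_k+\frac1a\,\mathcal M[p^2]. \tag{5}$$

These are linear combinations of $M_0,\dots,M_{2k}$ with constant scalar weights, so they are also smooth in the rates. The next proposition is our main result.

**Proposition 6.2 (Two-Sided Covariance Bound).** *Let Assumption 5.1 hold, let $k\ge1$, and choose the parameters in either of the following ways.*

*(a) Let $\nu>0$ satisfy $\operatorname{snr}(P_0)\le\nu$. Put $\alpha=\sqrt{(k+1)\nu}$, $\rho=\alpha/\sqrt{1+\alpha^2}$, and*

$$z=\frac1{1+\alpha^2},\quad a=\frac1{1+\rho},\quad b=\frac1{1-\rho},\quad \varepsilon_k=8(1+\alpha^2)\,e^{-2k\operatorname{arsinh}(1/\alpha)}.$$

*(b) Let $\beta>0$ satisfy $\operatorname{snr}(P_1)\le\beta$ and $\gamma:=\sqrt{(k+1)\beta}<1$. Put*

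$$z=1,\quad a=(1-\gamma)^2,\quad b=(1+\gamma)^2,\quad \varepsilon_k=\frac{4\gamma^{2k}}{(1-\gamma)^2}.$$

*Then, for all $t\in[0,T]$,*

$$L_k(t)\preceq\bar\Sigma(t)\preceq U_k(t),\qquad U_k(t)-L_k(t)\preceq\varepsilon_kP_1(t)\preceq\varepsilon_k\bar\Sigma(t). \tag{6}$$

*In case (a), $\varepsilon_k=O(\nu^k)$ as $\nu\to0$ with $k$ fixed, and $\varepsilon_k\le24k\nu\,e^{-\sqrt{k/\nu}}$ for $\nu\ge1$. Hence, for $\nu\ge1$ and $\varepsilon\in(0,1)$, an order $k=O(\nu\log^2(2\nu/\varepsilon))$, with an absolute constant, gives $\varepsilon_k\le\varepsilon$.*

**Proposition 6.3 (Covariance Bound with a Random Auxiliary State).** *Let Assumption 5.2 hold. Suppose that $\operatorname{snr}(P_0)\le\nu$ almost surely, with $\nu>0$, and that $\mathbb EN(T)\le\Lambda$. Put $K=2k+2\Lambda$, $z=0$, $a=1$ and $b=1+\nu K$. Then, for all $t\in[0,T]$,*

$$L_k(t)\preceq\bar\Sigma(t)\preceq U_k(t),\qquad U_k(t)-L_k(t)\preceq8\,e^{-4k\operatorname{arsinh}(1/\sqrt{\nu K})}P_0(t).$$

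*In particular, both bounds converge to $\bar\Sigma$ uniformly on $[0,T]$ as $k\to\infty$.*

Appendices A–C contain the proofs.

**Remark 6.4.** Case (a) needs no stability, observability or smallness condition. By (6), $U_k\preceq(1+\varepsilon_k)Z$ for every valid upper bound $Z$, including $\hat\Sigma$. At any time where $\bar\Sigma\prec\hat\Sigma$, we have $U_k\prec\hat\Sigma$ for all large $k$. We do not claim that the enclosures are nested, or that a fixed order always lies inside (3). For a scalar cost, one can take the better of the available bounds.

**Remark 6.5.** For an unstable model, $\operatorname{snr}(P_0)$ may grow with $T$, while case (b) can hold for all time. Consider a scalar model with constant coefficients, $C=1$, $\sigma\ne0$ and one sensor of constant rate $\lambda$, with $P_1$ started at its equilibrium. We may take $\beta=(A+\sqrt{A^2+\lambda\sigma^2/R})/\lambda$. For fixed $k$, the relative error is then $O(\lambda^{-k/2})$ as $\lambda\to\infty$, uniformly in time and for either sign of $A$.

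**Remark 6.6.** In the radiation example of Al Ahdab et al. (2025), $R_s$ contains a factor $e^{r_s\zeta_s}$, where the damage $\zeta_s$ increases by a deterministic amount at each measurement. The variable $e^{-r_s\zeta_s}$ is bounded and has linear jumps, and $J_s$ is linear in it. With this variable as auxiliary state, Proposition 6.3 applies with $d=1$. The random damage need not be replaced by its mean.

## 7. The Optimal Control Problem

Let $\mathcal A$ be any set of admissible pairs $(\lambda,u)$. It may encode input bounds and constraints on the auxiliary state. For a matrix path $Z$ generated by $(\lambda,u)$, define

$$\mathcal L[Z](\lambda,u)=\int_0^T\operatorname{tr}\big(Q(t)Z(t)\big)\,dt+\operatorname{tr}\big(Q_TZ(T)\big)+\ell(\lambda,u),$$

where $Q(t)\succeq0$ is bounded, $Q_T\succeq0$ and $\ell\ge0$. The expected cost is $\mathcal L[\bar\Sigma]$. By Proposition 6.1, minimizing $\mathcal L[U_k]$ is a deterministic optimal control problem.

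**Proposition 7.1 (Near-Optimal Rates).** *Suppose that every pair in $\mathcal A$ satisfies the hypotheses of Proposition 6.2 with the same parameters. If $(\lambda^\star,u^\star)$ minimizes $\mathcal L[U_k]$ over $\mathcal A$, then*

$$\mathcal L[\bar\Sigma](\lambda^\star,u^\star)\le(1+\varepsilon_k)\inf_{\mathcal A}\mathcal L[\bar\Sigma].$$

*Proof.* By (6), $\mathcal L[\bar\Sigma]\le\mathcal L[U_k]\le(1+\varepsilon_k)\mathcal L[\bar\Sigma]$ on $\mathcal A$. Apply the first inequality at the minimizer and the second at an arbitrary pair. ∎

The guarantee concerns global minimizers and compares Poisson schedules. It does not cover a later rounding of the rates to deterministic measurement times.

## 8. Comparisons

The following examples quantify the errors in (3). They all have $A=0$, $\sigma=0$, $\Sigma_0=I$, $T=1$, constant rates and $\operatorname{snr}(P_0)=\nu$.

**Proposition 8.1 (Errors of the Riccati Bounds).** *For every $\nu>0$:*

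1. *There is a model with $\operatorname{tr}\hat\Sigma(1)\ge\frac{\nu}{2e^2}\operatorname{tr}\bar\Sigma(1)$.*
2. *There is a model with two schedules such that the one with smaller $\operatorname{tr}\hat\Sigma(1)$ has $\operatorname{tr}\bar\Sigma(1)$ at least $\nu/20$ times that of the other.*
3. *There is a scalar model with $\bar\Sigma(1)\ge\frac{1+\nu}{e}P_1(1)$.*

*Moreover, the scalar model with $J=\nu$ and $\lambda=1/\nu$ satisfies, as $\nu\to0$,*

$$P_1(1)=\tfrac12,\qquad\bar\Sigma(1)=\tfrac12+\tfrac18\nu+O(\nu^2),\qquad\hat\Sigma(1)=\tfrac12+\tfrac{\log2}{4}\nu+O(\nu^2).$$

The proof is given in Appendix D. For weak sensors, both bounds in (3) can therefore have errors of order $\nu$, whereas $L_2$ and $U_2$ have relative error $O(\nu^2)$. For strong sensors, both can be wrong by large factors, whereas (6) reaches any prescribed accuracy.

## 9. Conclusion

We have enclosed the mean covariance of the Poisson-sampled CD-KF between differentiable bounds obtained from finitely many ODEs. For deterministic coefficient paths, the order needed for a given relative accuracy depends only on the signal-to-noise ratio. At fixed accuracy and signal-to-noise ratio, the number of equations is polynomial in the state dimension. On finite horizons, the construction also covers a class of sensors coupled to a random auxiliary state.

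Our bound on the number of equations is exponential in the order, so high accuracy with strong sensors may be expensive. We have not studied the numerical conditioning of (5), and we do not know whether the convergence rate in Proposition 6.2 is optimal.

## References

- Al Ahdab, M., Leth, J., and Tan, Z.-H. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. *ICML*, 2025. arXiv:2507.11240.
- Bishop, A. N., Del Moral, P., and Niclas, A. A perturbation analysis of stochastic matrix Riccati diffusions. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020. arXiv:1709.05071.
- Choe, H. and Han, S. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302, 2026.
- Cuchiero, C., Keller-Ressel, M., and Teichmann, J. Polynomial processes and their applications to mathematical finance. *Finance Stoch.*, 16, 2012.
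- Golden, K. and Papanicolaou, G. Bounds for effective parameters of heterogeneous media by analytic continuation. *Comm. Math. Phys.*, 90, 1983.
- Golub, G. H. and Meurant, G. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
- Gupta, V., Chung, T. H., Hassibi, B., and Murray, R. M. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. *Automatica*, 42, 2006.
- Landim, C., Quastel, J., Salmhofer, M., and Yau, H.-T. Superdiffusivity of asymmetric exclusion process in dimensions one and two. *Comm. Math. Phys.*, 244, 2004.
- Last, G. and Penrose, M. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150, 2011.
- Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Powell, C. E. and Elman, H. C. Block-diagonal preconditioning for spectral stochastic finite-element systems. *IMA J. Numer. Anal.*, 29, 2009.
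- Rohr, E., Marelli, D., and Fu, M. Kalman filtering with intermittent observations: Bounds on the error covariance distribution. *IEEE CDC*, 2011.
- Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. I., and Sastry, S. S. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 49, 2004.
- Tanwani, A. and Yufereva, O. Error covariance bounds for suboptimal filters with Lipschitzian drift and Poisson-sampled measurements. *Automatica*, 122, 2020.

## Appendix A. Operator Form of the Filter and Proof of Proposition 6.1

Let $\Phi$ be the transition matrix of $A$, and let $\mathcal H=\mathbb R^n\oplus L^2([0,T];\mathbb R^m)$. Define $B_t:\mathcal H\to\mathbb R^n$ by

$$B_t(f_0,f_1)=\Phi(t,0)\Sigma_0^{1/2}f_0+\int_0^t\Phi(t,\tau)\sigma(\tau)f_1(\tau)\,d\tau .$$

Then $B_tB_t^*=P_0(t)$. The following lemma is the standard least-squares form of the filter.

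**Lemma A.1.** *Let $\mathcal J$ be a positive semidefinite matrix measure on $(0,T]$, consisting of a bounded density $J^c$ and finitely many atoms. Put*

$$G(t)=I+\int_{(0,t]}B_\tau^*\mathcal J(d\tau)B_\tau,\qquad Z(t)=B_tG(t)^{-1}B_t^*.$$

*Then $Z(0)=\Sigma_0$, and $\dot Z=AZ+ZA^\top+\sigma\sigma^\top-ZJ^cZ$ between atoms. At an atom of size $J$, the matrix $Z$ jumps to $(I+ZJ)^{-1}Z$.*

*Proof.* For $t'>t$, write $B_{t'}=\Phi(t',t)B_t+E$, where $E$ acts only on the restriction of $f_1$ to $(t,t']$. Then $B_\tau E^*=0$ for $\tau\le t$, and so $G(t)E^*=E^*$. Hence

$$B_{t'}G(t)^{-1}B_{t'}^*=\Phi(t',t)Z(t)\Phi(t',t)^\top+EE^*,$$

which is the prediction from $Z(t)$. If $(t,t']$ contains no atom, the resolvent identity gives

$$Z(t')-B_{t'}G(t)^{-1}B_{t'}^*=-\int_t^{t'}B_{t'}G(t')^{-1}B_\tau^*J^c(\tau)B_\tau G(t)^{-1}B_{t'}^*\,d\tau.$$

Between atoms, $B$ and $G$ are norm continuous. These two identities show that $Z$ is Lipschitz there and has the stated derivative almost everywhere. The jump formula is the Woodbury identity. ∎

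Fix $t$. Let $\eta$ be the Poisson process of pairs $\omega=(\tau,s)$ such that sensor $s$ measures at time $\tau\le t$. Its intensity $\mu$ has density $\lambda_s(\tau)$. Set $c_\omega=J_s(\tau)^{1/2}B_\tau$ and

$$H=I+\int c_\omega^*c_\omega\,d\eta,\quad H_z=I+z\int c_\omega^*c_\omega\,d\mu,\quad Y=H_z^{-1/2}HH_z^{-1/2},\quad V=H_z^{-1/2}B_t^*.$$

Under either assumption, $H_z$ and $V$ are deterministic. We claim that

$$\Sigma(t)=V^*Y^{-1}V,\qquad P_z(t)=V^*V,\qquad X_j(t)=V^*(I-Y)^jV. \tag{7}$$

The first two identities follow from Lemma A.1. For the third, fix a realization and put $Z^\theta=B_t\big((1-\theta)H_z+\theta H\big)^{-1}B_t^*$. For small $\theta\ge0$,

$$Z^\theta=\sum_{j\ge0}\theta^jV^*(I-Y)^jV,$$

uniformly in $t\le T$. By Lemma A.1, $Z^\theta$ solves the Riccati equation with $J^c=(1-\theta)z\bar J$. At a measurement of sensor $s$, its increment is $\sum_{r\ge1}(-\theta)^r(Z^\theta J_s)^rZ^\theta$. Comparing coefficients of $\theta^j$ in the integrated equation gives (4). That system is triangular and linear in each new unknown, so its solution is unique. This proves (7). In particular,

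$$\mathcal M[q]=\mathbb E\,[V^*q(Y)V]. \tag{8}$$

*Proof of Proposition 6.1.* Under Assumption 5.1, give weight $j$ to each of the $\kappa=n(n+1)/2$ distinct entries of $X_j$, $j\ge1$. Treat $X_0$ as a known coefficient. The weight of a monomial is the sum of the weights of its factors.

In (4), the drift $F_j$ and each jump $\Delta_sX_j$ are polynomials of weight at most $j$. The generator

$$\mathcal G_t\varphi=\sum_j\partial_{X_j}\varphi\,[F_j]+\sum_s\lambda_s\big(\varphi(X+\Delta_sX)-\varphi(X)\big)$$

therefore preserves the polynomials of weight at most $2k$. By (7), $\|X_j(t)\|\le c_j(1+N(T))^j$ for deterministic constants $c_j$. All polynomial expressions are thus integrable, and compensating the $N_s$ gives

$$\frac d{dt}\mathbb E\varphi(X)=\mathbb E\,\mathcal G_t\varphi(X).$$

Letting $\varphi$ range over the monomials of weight at most $2k$ gives the linear ODE.

There are $\kappa(1+\kappa)^{w-1}$ ordered words of weight $w\ge1$ in these variables. Summing over $w\le2k$ and including the constant gives at most $(1+\kappa)^{2k}$ monomials.

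Under Assumption 5.2, give weight $1$ to the entries of $\xi_p$ and weight $jd$ to those of $X_j$. Since $z=0$, the drift of $X_j$ is linear. Each jump term has weight at most $d(j-r)+dr=jd$. The drift and jumps of $\xi_p$ have weight at most $1$, and $\sup_t\|\xi_p(t)\|\le c^{1+N(T)}$ has all moments. The same argument closes the equations at weight $2kd$, with at most $\kappa+n_p$ variables of each weight.

Together with (2), either system has a right-hand side that is polynomial in the unknowns and the rate parameters. Smoothness follows from the dependence of ODE solutions on parameters. ∎

## Appendix B. Energy Inequalities on Poisson Space

Throughout this appendix, Assumption 5.1 holds and $t$ is fixed.

Call a measurable function $F$ of a finite configuration, with values in a separable Hilbert space, *tame* if $\|F(\eta)\|$ is bounded by a polynomial in the number of points. Put $D_\omega F(\eta)=F(\eta+\delta_\omega)-F(\eta)$, and write $D^j=D_{\omega_1}\cdots D_{\omega_j}$. A tame $F$ has *degree at most $k$* if $D^{k+1}F$ vanishes identically.

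We use two standard facts.

- **Mecke equation** (Last and Penrose, 2017, Chapter 4). For measurable $\varphi\ge0$,
$$\mathbb E\int\varphi(\omega,\eta)\,d\eta=\int\mathbb E\varphi(\omega,\eta+\delta_\omega)\,d\mu.$$
- **Chaos expansion** (Last and Penrose, 2011). Every square-integrable $F$ is the sum of its projections $F_i$ onto the mutually orthogonal Poisson chaoses $i=0,1,\dots$, and
$$\mathbb E\|F_i\|^2=\frac1{i!}\int\|\mathbb ED^iF\|^2\,d\mu^i.$$

The second fact extends to Hilbert-valued functions by taking coordinates. The orthogonal projection $\pi_kF=\sum_{i\le k}F_i$ commutes with deterministic bounded operators. If $F$ has degree at most $k$, then $\pi_kF=F$ and $\pi_kD_\omega F=D_\omega F$. Applying the norm formula to $D^jF$ gives, for every tame $F$,

$$\frac1{j!}\int\mathbb E\|\pi_kD^jF\|^2\,d\mu^j=\sum_{i=0}^k\binom{i+j}{j}\mathbb E\|F_{i+j}\|^2\le(k+1)^j\,\mathbb E\|F\|^2. \tag{9}$$

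For tame $\mathcal H$-valued $g$, define

$$\mathcal E(g)=\mathbb E\langle g,Hg\rangle,\qquad\Gamma g=\big(g,\ \omega\mapsto c_\omega(g+D_\omega g)\big)\in\mathcal H\oplus L^2(\mu;\mathbb R^n).$$

The function $\Gamma g$ is tame, and $\Gamma D^jg=D^j\Gamma g$. The Mecke equation gives

$$\mathcal E(g)=\mathbb E\|\Gamma g\|^2. \tag{10}$$

**Lemma B.1.** *With either choice of parameters in Proposition 6.2,*

$$a\,\mathbb E\langle\pi_kg,H_z\pi_kg\rangle\le\mathcal E(g)\qquad\text{for every tame }g, \tag{11}$$

$$\mathcal E(g)\le b\,\mathbb E\langle g,H_zg\rangle\qquad\text{for every }g\text{ of degree at most }k. \tag{12}$$

*Proof in case (a).* Put $\phi(\omega)=c_\omega\pi_kg$ and $\psi(\omega)=c_\omega\pi_kD_\omega g$, with norms taken in $L^2(\mathbb P\otimes\mu)$. Projecting the second component in (10) gives

$$\mathcal E(g)\ge\mathbb E\|g\|^2+\|\phi+\psi\|^2,$$

with equality if $g$ has degree at most $k$. Since $\|c_\omega\|^2\le\nu$, inequality (9) with $j=1$ gives $\|\psi\|^2\le\alpha^2\mathbb E\|g\|^2$. Also,

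$$2|\langle\phi,\psi\rangle|\le\rho\|\phi\|^2+\rho^{-1}\|\psi\|^2.$$

Using $\alpha^2=\rho^2/(1-\rho^2)$ and $z=1-\rho^2$, we obtain

$$\mathcal E(g)\ge\big[1-(\rho^{-1}-1)\alpha^2\big]\mathbb E\|g\|^2+(1-\rho)\|\phi\|^2=a\big(\mathbb E\|g\|^2+z\|\phi\|^2\big).$$

This implies (11), because $\mathbb E\langle\pi_kg,H_z\pi_kg\rangle=\mathbb E\|\pi_kg\|^2+z\|\phi\|^2$. If $g$ has degree at most $k$, the same estimates give

$$\mathcal E(g)\le\big[1+(\rho^{-1}+1)\alpha^2\big]\mathbb E\|g\|^2+(1+\rho)\|\phi\|^2=b\big(\mathbb E\|g\|^2+z\|\phi\|^2\big),$$

which is (12).

*Proof in case (b).* For $\tau\le t$, let $H_1(\tau)$ be the operator $H_1$ formed at time $\tau$, and put $|f|_\tau^2=\langle f,H_1(\tau)f\rangle$. These Hilbert norms increase with $\tau$. For $\omega=(\tau,s)$, identity (7) gives $c_\omega H_1(\tau)^{-1}c_\omega^*=J_s^{1/2}P_1(\tau)J_s^{1/2}$. Therefore

$$\|c_\omega f\|^2\le\beta|f|_\tau^2. \tag{13}$$

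If $g$ has degree at most $k$, then (10), (13) and (9), the last applied in the norm $|\cdot|_t$, give

$$\mathcal E(g)^{1/2}\le(\mathbb E|g|_t^2)^{1/2}+\Big(\beta\int\mathbb E|D_\omega g|_t^2\,d\mu\Big)^{1/2}\le(1+\gamma)(\mathbb E|g|_t^2)^{1/2}.$$

This proves (12).

For (11), take any tame $h$. We have

$$(\pi_kh,\ c_\omega\pi_kh)=\pi_k\Gamma h-(0,\ c_\omega\pi_kD_\omega h).$$

Restrict the second component to points $\omega=(\tau',s)$ with $\tau'<\tau$. The triangle inequality and (13) give

$$(\mathbb E|\pi_kh|_\tau^2)^{1/2}\le(\mathbb E\|\pi_k\Gamma h\|^2)^{1/2}+\Big(\beta\int_{\tau'<\tau}\mathbb E|\pi_kD_\omega h|_{\tau'}^2\,d\mu\Big)^{1/2}. \tag{14}$$

Let $\mathcal S_j$ be the set of $(\omega_1,\dots,\omega_j)$ whose times satisfy $\tau_1>\dots>\tau_j$. Define

$$e_0^2=\mathbb E|\pi_kg|_t^2,\qquad e_j^2=\int_{\mathcal S_j}\mathbb E|\pi_kD^jg|_{\tau_j}^2\,d\mu^j.$$

Apply (14) with $h=D^jg$ and $\tau=\tau_j$, where $\tau_0=t$, and take the $L^2$ norm over $\mathcal S_j$. The integral of a symmetric function over $\mathcal S_j$ is $1/j!$ times its full integral. Thus (9), applied to $\Gamma g$, yields

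$$e_j\le(k+1)^{j/2}\mathcal E(g)^{1/2}+\sqrt\beta\,e_{j+1}.$$

Inequality (9) also gives $e_j^2\le(k+1)^j\mathbb E|g|_t^2$, so $\beta^{j/2}e_j\to0$. Iterating,

$$e_0\le\mathcal E(g)^{1/2}\sum_{j\ge0}\gamma^j=\frac{\mathcal E(g)^{1/2}}{1-\gamma}.$$

This is (11). ∎

## Appendix C. Proof of Proposition 6.2 and Proposition 6.3

Fix $t$ and $v\in\mathbb R^n$. Put $w=Vv$ and $F=p(Y)w$. By (5), (7) and (8), under either assumption,

$$v^\top(\bar\Sigma-L_k)v=\mathbb E\langle F,Y^{-1}F\rangle,\qquad v^\top(U_k-L_k)v=\frac1a\,\mathbb E\|F\|^2. \tag{15}$$

Since $Y\succ0$, the first identity proves $L_k\preceq\bar\Sigma$ in both propositions.

### Proof of Proposition 6.2

**Upper bound.** The operator $Y$ is affine in $\eta$, so $Y^jw$ has degree at most $j$. Hence $r=H_z^{1/2}F$ has degree at most $k$. The function $g=H^{-1}r$ is tame because $H\succeq I$, and

$$\mathbb E\langle F,Y^{-1}F\rangle=\mathcal E(g)=\mathbb E\langle r,g\rangle=\mathbb E\langle r,\pi_kg\rangle=\mathbb E\langle F,H_z^{1/2}\pi_kg\rangle.$$

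By the Cauchy–Schwarz inequality and (11), the last expression is at most $(\mathbb E\|F\|^2)^{1/2}(\mathcal E(g)/a)^{1/2}$. Therefore $\mathcal E(g)\le\mathbb E\|F\|^2/a$, and (15) gives $\bar\Sigma\preceq U_k$.

**Width.** Let $\mathcal K=\operatorname{span}\{w,Yw,\dots,Y^kw\}$, a finite-dimensional subspace of $L^2(\mathbb P;\mathcal H)$. Let $Y_{\mathcal K}$ be multiplication by $Y$ followed by orthogonal projection onto $\mathcal K$. This is a symmetric operator on $\mathcal K$.

For $h\in\mathcal K$, apply Lemma B.1 to $H_z^{-1/2}h$, which has degree at most $k$. We get

$$a\,\mathbb E\|h\|^2\le\mathbb E\langle h,Yh\rangle\le b\,\mathbb E\|h\|^2.$$

The spectrum of $Y_{\mathcal K}$ thus lies in $[a,b]$. By induction, $Y_{\mathcal K}^jw=Y^jw$ for $j\le k$, so $F=p(Y_{\mathcal K})w$. Since $\|w\|^2=v^\top P_zv$, identity (15) gives

$$U_k-L_k\preceq\frac{P_z}{a\,\mathsf T_k\big(\frac{b+a}{b-a}\big)^2}. \tag{16}$$

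In case (a), $H_z\succeq zH_1$ implies $P_z\preceq(1+\alpha^2)P_1$. We also have $1/a\le2$ and

$$\frac{b+a}{b-a}=\frac1\rho=\cosh\big(\operatorname{arsinh}(1/\alpha)\big).$$

In case (b), $(b+a)/(b-a)=\cosh(\log(1/\gamma))$. In both cases, $\cosh x\ge e^x/2$ turns (16) into $U_k-L_k\preceq\varepsilon_kP_1$.

The remaining inequality $P_1\preceq\bar\Sigma$ is the lower bound in (3). In the present notation, it follows by taking expectations in

$$v^\top\Sigma v\ge2\langle B_t^*v,f\rangle-\langle f,Hf\rangle,\qquad f=H_1^{-1}B_t^*v,$$

and using $\mathbb EH=H_1$.

**Estimates of $\varepsilon_k$ in case (a).** Since $e^{\operatorname{arsinh}x}\ge2x$, we have $\varepsilon_k\le8(1+\alpha^2)(\alpha^2/4)^k$. This is $O(\nu^k)$ for fixed $k$ as $\nu\to0$.

If $\nu\ge1$, then $1\le\alpha^2\le2k\nu$. Using $\operatorname{arsinh}x\ge0.88x$ on $[0,1]$, we get $2k\operatorname{arsinh}(1/\alpha)\ge\sqrt{k/\nu}$. Thus $\varepsilon_k\le24k\nu e^{-\sqrt{k/\nu}}$. This is at most $\varepsilon$ for $k=\lceil c\nu\log^2(2\nu/\varepsilon)\rceil$ with a large absolute constant $c$. ∎

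### Proof of Proposition 6.3

Here $Y=H$, and almost surely $I\preceq H\preceq(1+\nu N)I$, where $N=N(t)$. Since $Y^{-1}\preceq I$ and $a=1$, the identities (15) give $\bar\Sigma\preceq U_k$.

For $y\in[1,1+\nu N]$, the argument of $\mathsf T_k$ in the numerator of $p$ lies in $[1-2N/K,\,1]$. If $N\le K$, the squared numerator is at most $1$. For $x\ge0$,

$$\mathsf T_k(1+2x)=\cosh(2k\operatorname{arsinh}\sqrt x)\le e^{2k\sqrt x}\le e^{k(1+x)}.$$

If $N>K$, take $x=N/K-1$. By the parity of $\mathsf T_k$ and its monotonicity on $[1,\infty)$, the squared numerator is at most $e^{2kN/K}$. Since $K\ge2k$, this is at most $e^{N-K+2k}=e^{N-2\Lambda}$.

We have $\mathbb Ee^{N-2\Lambda}\le e^{(e-1)\Lambda-2\Lambda}\le1$. Consequently,

$$\mathbb E\|F\|^2\le\frac{2\,v^\top P_0v}{\mathsf T_k\big(1+\frac2{\nu K}\big)^2}\le8\,e^{-4k\operatorname{arsinh}(1/\sqrt{\nu K})}\,v^\top P_0v.$$

Together with (15), this proves the width estimate. As $k\to\infty$, the exponent is asymptotic to $-\sqrt{8k/\nu}$, which gives the convergence. ∎

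## Appendix D. Proof of Proposition 8.1

We first record the scalar case. With $J=h$ and rate $\lambda$,

$$\Sigma(1)=\frac1{1+hN(1)},\qquad P_1(1)=\frac1{1+h\lambda},\qquad y-1+h\log y=h\lambda, \tag{17}$$

where $y=1/\hat\Sigma(1)$. The last identity follows by integrating $\dot y=\lambda h/(1+h/y)$.

**Item 1.** Take sensors with $J_s=\nu q_sq_s^\top$, where the $q_s$ are unit vectors, and total rate $2n$. For any choice of directions,

$$\frac d{dt}\log\det\hat\Sigma=-\sum_s\lambda_s\frac{\nu q_s^\top\hat\Sigma q_s}{1+\nu q_s^\top\hat\Sigma q_s}\ge-2n.$$

The arithmetic–geometric mean inequality gives $\operatorname{tr}\hat\Sigma(1)/n\ge e^{-2}$.

Suppose first that the measured directions $q_1,q_2,\dots$ are independent and uniform on the sphere. Write them as the directions of standard Gaussian vectors $g_i$, so that $\mathbb E[g_ig_i^\top\mid q_i]=nq_iq_i^\top$. For $l\ge n+2$, operator convexity of the inverse and the formula for the mean of an inverse Wishart matrix give

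$$\mathbb E\Big(\sum_{i\le l}q_iq_i^\top\Big)^{-1}\preceq n\,\mathbb E\Big(\sum_{i\le l}g_ig_i^\top\Big)^{-1}=\frac{n}{l-n-1}\,I.$$

We always have $\Sigma(1)\preceq I$, and $N(1)/n\to2$ in probability as $n\to\infty$. Hence $\limsup_n\operatorname{tr}\bar\Sigma(1)/n\le1/\nu$.

Fix $n$ with $\operatorname{tr}\bar\Sigma(1)/n<2/\nu$. Given the number of measurements, $\Sigma(1)$ is a bounded continuous function of the directions. By dominated convergence, the strict inequality persists for a sufficiently close finitely supported approximation of the uniform law. Its atoms define finitely many sensors, with rates proportional to their masses. This proves item 1.

**Item 2.** Add to this model a sensor with $J=hI$, where $0<h\le\nu$. The first schedule is the one above. The second uses only the new sensor, at rate $9/h$.

For the second schedule, (17) gives $\operatorname{tr}\hat\Sigma(1)/n\to1/10<e^{-2}$ as $h\to0$. It therefore has the smaller value of $\operatorname{tr}\hat\Sigma(1)$ for small $h$. Its true value satisfies $\operatorname{tr}\bar\Sigma(1)/n\ge\operatorname{tr}P_1(1)/n=1/10$, while that of the first schedule is below $2/\nu$.

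**Item 3.** Take $h=\nu$ and $\lambda=1$ in (17). Then $\bar\Sigma(1)\ge\mathbb P(N(1)=0)=1/e$ and $P_1(1)=1/(1+\nu)$.

**The expansions.** Take $h=\nu$ and $\lambda=1/\nu$. Then $P_1(1)=1/2$ and $y=2-\nu\log2+O(\nu^2)$, which gives the expansion of $\hat\Sigma(1)$. The variable $Z=\nu N(1)-1$ has first four moments $0$, $\nu$, $\nu^2$ and $3\nu^2+\nu^3$. Since $2+Z\ge1$, taking expectations in

$$\frac1{2+Z}=\frac12-\frac Z4+\frac{Z^2}8-\frac{Z^3}{16}+\frac{Z^4}{16(2+Z)}$$

gives $\bar\Sigma(1)=1/2+\nu/8+O(\nu^2)$. ∎
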